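# A converse to the square root bound on the sample error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares regression penalized by the square of a norm, with the regularization parameter held fixed. Jalnapurkar bounded the sample error of this method by a multiple of the square root of its excess penalized error. We prove a converse in every separable reflexive Banach space, for the worst case over distributions with inputs in the dual unit ball and outputs in $[-1,1]$. If the expected excess penalized error with $m$ observations has order $m^{-\theta}$, $0<\theta<1$, then the expected sample error has order exactly $m^{-\theta/2}$, and both signs occur. The rate is $m^{-1/(2q-2)}$ in $\ell_q$ for $2<q<\infty$. It is $m^{-1/4}$ for certain norms arbitrarily close to a Hilbert norm, and $(\log n/m)^{1/4}$ in $\ell_1^n$ for large $m$ and $m\le n\le \exp(cm)$. We also construct one space and one distribution that attain $m^{-1/4}$, up to logarithms, at all large sample sizes.

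**Keywords.** Learning theory; regularization; sample error; inverse theorem; Banach space.

## 1. Introduction

In this paper we ask how quickly a regularized model fitted to finitely many observations approaches the performance it would have with unlimited data. We begin with an informal account of the question and of the answer.

### 1.1 *Error vs. penalized error*

Regularization minimizes the sum of an error and a complexity penalty. It is therefore natural to estimate the amount $d$ by which the fitted model misses the least possible value of this sum. The user of the model cares about the error alone. The difference $s$ between the errors obtained with finite and with unlimited data is, apart from its sign, the *sample error* of Cucker & Smale (2002).

A model can exchange error for penalty while hardly changing their sum, so $|s|$ may be much larger than $d$. Jalnapurkar (2006, theorem 1) controlled this exchange by convexity. His argument has two steps:

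$$d\le 2\varepsilon_0,\qquad |s|\le d+C\sqrt d ,$$

where $\varepsilon_0$ bounds the difference between the empirical and true errors on a ball. He worked with Hilbert norms, but both steps are valid for any norm. Even when $\varepsilon_0$ has order $m^{-1/2}$, they give only $m^{-1/4}$ for the sample error.

### 1.2 *Is the square root necessary?*

One might expect the square root to be an artefact. The leading part of $s$ is a single linear functional of the fitted model, and one functional often converges much faster than the whole model.

We show that this gain is not available in the worst case over distributions. If the worst-case mean of $d$ has order $m^{-\theta}$, with $0<\theta<1$, then those of $s$ and of $-s$ have order $m^{-\theta/2}$. This holds in each separable reflexive space individually. In this range, a better distribution-free rate can come only from the first step of the argument.

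For some norms the first step is sharp as well, and $m^{-1/4}$ is the true rate. Such norms exist within any factor $1+\alpha$ of a Hilbert norm, for which the rate is $m^{-1/2}$. Thus the faster rate cannot be deduced from covering number estimates that are insensitive to so small a change of norm.

### 1.3 *An outline of this paper*

In §2 we formulate the problem and obtain upper bounds. In §3 we prove the converse (theorems 1 and 2) and then work out examples (theorems 3 and 4). Some remaining questions are listed in §4.

For Hilbert norms, bounds of order $m^{-1/2}$ follow from Bousquet & Elisseeff (2002) or Smale & Zhou (2007). Sridharan *et al* (2008) showed that $d$ is of order at most $1/m$ for strongly convex penalties. For Banach spaces, Combettes *et al* (2018) bound the distance between the two regularized solutions using a modulus of convexity. The exponent $1/(q-1)$ appears in the stability bounds of Wibisono *et al* (2009); see also Liu *et al* (2017). These are all upper bounds, and we know of no earlier converse.

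Our measure of complexity is a variant of the offset Rademacher complexity of Liang *et al* (2015). The passage from an inequality between two scales to an inverse theorem follows the pattern of Berens & Lorentz (1972) in approximation theory.

## 2. Formulating the problem

Let $\mathcal H\neq\{0\}$ be a separable reflexive real Banach space, for example a finite dimensional one. The input space $\mathcal X$ is the closed unit ball of $\mathcal H^*$. We write $f(x)$ for the pairing of $f\in\mathcal H$ with $x\in\mathcal H^*$, and $\|\cdot\|$ for both norms. Allowing every distribution on $\mathcal X$ amounts to allowing every realization of $\mathcal H$ by functions with $\|f\|_\infty\le\|f\|$. A subscript $\nu$ on a norm or inner product refers to $L^2(\nu)$.

The data $\mathbf Z$ consist of $m$ independent pairs $(X_i,Y_i)$ with distribution $\rho$ on $\mathcal X\times[-1,1]$. Fix $\gamma>0$ and put

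$$\mathcal E(f)=\int (y-f(x))^2\,d\rho,\qquad \phi_\gamma(f)=\mathcal E(f)+\gamma\|f\|^2 .$$

Replacing $\rho$ by the empirical distribution $\rho_{\mathbf Z}$ gives $\mathcal E_{\mathbf Z}$ and $\phi_{\gamma,\mathbf Z}$. Let $f_\gamma$ and $f_{\gamma,\mathbf Z}$ be minimizers of $\phi_\gamma$ and $\phi_{\gamma,\mathbf Z}$, with ties broken by any measurable rule. Both have norm at most $\gamma^{-1/2}$. Write $\hat v=f_{\gamma,\mathbf Z}-f_\gamma$ and

$$s=\mathcal E(f_{\gamma,\mathbf Z})-\mathcal E(f_\gamma),\qquad d=\phi_\gamma(f_{\gamma,\mathbf Z})-\phi_\gamma(f_\gamma).$$

We wish to compare the non-negative numbers

$$S_m=\sup_\rho E|s|,\qquad S_m^\pm=\sup_\rho\,(\pm Es),\qquad D_m=\sup_\rho Ed .$$

Unless stated otherwise, $c,C,c_1,C_1,\dots$ are positive constants depending only on $\gamma$. We write $\asymp$ for equality up to constant factors.

For a distribution $\nu$ on $\mathcal X$ and $g\in\mathcal H^*$, let

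$$h_\nu(g)=\max_f\{2f(g)-\|f\|_\nu^2-\gamma\|f\|^2\}.$$

This function is convex and homogeneous of degree two, and it lies between $\|g\|^2/(1+\gamma)$ and $\|g\|^2/\gamma$. Call $(w,w^*)$ a *dual pair* if $\|w^*\|=\|w\|$ and $w(w^*)=\|w\|^2$. The maximum is attained at $w$ exactly when $g=\int w(x)x\,d\nu+\gamma w^*$ for such a pair. In that case $\gamma\|w\|\le\|g\|\le(1+\gamma)\|w\|$.

To $\nu$ and a dual pair we attach

$$\beta(v)=\|w+v\|^2-\|w\|^2-2v(w^*)\ge0,\qquad \Psi(v)=\|v\|_\nu^2+\gamma\beta(v).$$

For any function $\Psi$ on $\mathcal H$, put $\Psi^*(\xi)=\sup_v\{2v(\xi)-\Psi(v)\}$. Substituting $f=w+v$ gives

$$\Psi^*(\xi)=h_\nu(g+\xi)-h_\nu(g)-2w(\xi).\tag{1}$$

In particular, take $\nu$ to be the input distribution of $\rho$, and $g=g_\rho:=\int yx\,d\rho$. Then $\Psi$ becomes

$$\Theta(v):=\phi_\gamma(f_\gamma+v)-\phi_\gamma(f_\gamma)\ge\|v\|_\rho^2 .$$

This inequality is part of lemma 1 of Jalnapurkar (2006). It shows that $\mathcal E(f_\gamma)$ does not depend on the choice of $f_\gamma$. Since $\mathcal E(f_\gamma)\le1$, it also gives $|s|\le d+2\sqrt d$. As $d\le C$, we get

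$$(S_m^\pm)^2\le S_m^2\le\sup_\rho Es^2\le CD_m .\tag{2}$$

We next define the measure of complexity. For a centred random vector $\xi$, put

$$\Gamma_\nu(g,\xi)=Eh_\nu(g+\xi)-h_\nu(g)=E\Psi^*(\xi).$$

Let $\xi_k=\sum_{j\le k}\epsilon_jX_j$, where the $X_j$ have distribution $\nu$, the $\epsilon_j$ are fair signs, and all are independent. For $0<a\le1$, define

$$\Lambda_a(m)=\sup\{\Gamma_\nu(g,\xi_m/m):\ \|g\|\le1,\ \nu(a\mathcal X)=1\},\qquad \Lambda_m^{\circ}=\Lambda_1(m).$$

We use three elementary properties.

**(P1)** If $\nu(a\mathcal X)=1$, $K\ge1$, $\|g\|\le K$, $0\le b\le K$ and $k\le m$, then $\Gamma_\nu(g,b\xi_k/m)\le K^2\Lambda_a(m)$. This follows from homogeneity and Jensen's inequality.

**(P2)** We have $ca^2\Lambda_m^\circ\le\Lambda_a(m)\le C\sup_\nu E\|\xi_m\|/m\le Ca$, the supremum being over $\nu$ on $a\mathcal X$. For the upper bound, the maximizer in $\Psi^*(\xi_m/m)$ has norm at most $3/\gamma$. For the lower bound, multiply the inputs and the dual pair by $a$. The new function $\Psi_a$ satisfies $\Psi_a(av)\le a^2\Psi(v)$, so $\Psi_a^*(a\xi)\ge a^2\Psi^*(\xi)$, and (P1) applies.

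**(P3)** If $\|\cdot\|_\mu\ge\|\cdot\|_\nu$, then for each $g$ there is a $g'$ with $\|g'\|\le C\|g\|$ and $\Gamma_\mu(g,\cdot)\le\Gamma_\nu(g',\cdot)$. Indeed, keeping the dual pair and replacing $\mu$ by $\nu$ decreases $\Psi$.

We also need symmetrization and the contraction principle (Ledoux & Talagrand 1991), in the form that permits an additive term (Meir & Zhang 2003). Let $v$ range over a bounded set, and let $\psi(x,y,\cdot)$ be $K$-Lipschitz on the resulting range of values. Then

$$E\sup_v\Big\{\int\psi(x,y,v(x))\,d(\rho-\rho_{\mathbf Z})-\Psi(v)\Big\}\le E\Psi^*(K\xi_m/m),\tag{3}$$

where $\xi_m$ is formed from the inputs of $\rho$, and $\Psi$ is any function of the kind above.

Finally, put $g_{\mathbf Z}=m^{-1}\sum Y_iX_i$, and define the *optimism* by

$$G(\rho)=\min\phi_\gamma-E\min\phi_{\gamma,\mathbf Z}\ge0 .$$

*Lemma 1. We have $D_m\le C\Lambda_m^\circ$. Further, let $\nu$ be obtained from the input distribution of $\rho$ by moving at most two atoms to the origin, and suppose that $\nu(a\mathcal X)=1$. Form $\xi_m$ from $\nu$, and let $b_0=8(1+\gamma^{-1/2})$. Then each of $Ed$, $G(\rho)$ and $|E\hat v(g_{\mathbf Z}-g_\rho)|$ is at most*

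$$E\Theta^*(b_0\xi_m/m)+C/m\le C(\Lambda_a(m)+1/m).$$

*Proof.* Write $l_f=(y-f(x))^2$. Then

$$Ed+2G(\rho)=E\Big[2\int(l_{f_\gamma+\hat v}-l_{f_\gamma})\,d(\rho-\rho_{\mathbf Z})-\Theta(\hat v)\Big].$$

Apply (3) with $K=b_0/2$, and let $\xi'$ be the part of the signed sum that comes from the moved atoms. By convexity, the right hand side is at most

$$\tfrac12E\Theta^*(b_0\xi_m/m)+\tfrac12E\Theta^*(b_0\xi'/m).$$

Taking $\psi(x,y,u)=\mp yu$ gives the same bound for $E[\pm\hat v(g_{\mathbf Z}-g_\rho)-d]$.

An atom of mass $p$ has a coefficient of variance $mp$ in $\xi'$. Since $\Theta(v)\ge\|v\|_\rho^2$, it follows that $E\Theta^*(b_0\xi'/m)\le2b_0^2/m$. Also, $E\Theta^*(b_0\xi_m/m)\le C\Lambda_a(m)$ by (P3) and (P1). These estimates give the second assertion. For the first, take $a=1$ and move no atoms. ■

## 3. Bounding the sample error from below

The idea is to vary the output at one input point, which we call the *probe*. In a suitable family of distributions, $Es$ is approximately a multiple of the derivative of the optimism with respect to this output. We arrange that the optimism starts at order $\lambda=\Lambda_a(m)$, and that a change of order $\sqrt\lambda$ in the output removes most of it. Somewhere in between, the derivative must have order $\sqrt\lambda$.

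*Amplifying the noise:* By (P1), multiplying the noise by $t$ costs at most a factor $t^2$. The next lemma does better when the complexity decays more slowly than $1/m$.

*Lemma 2. Let $t\le m$ be positive integers, put $\lambda'=\Lambda_a(\lceil m/t\rceil)$, and suppose that $t\lambda'\le1$. Let $\nu(a\mathcal X)=1$, $K\ge1$, $\|g\|\le K$ and $0\le b\le K$. Then*

$$\Gamma_\nu(g,bt\,\xi_m/m)\le CK^2t\lambda'.\tag{4}$$

*If $\nu=\frac23\delta_0+\frac1{3m}\sum_{j\le m}\delta_{x_j}$, then also*

$$\Gamma_\nu(g,b\,\xi_{t^2m}/m)\le CK^2t\lambda'.\tag{5}$$

*Proof.* Put $k=\lceil m/t\rceil$. First let $\|g\|\le1$, and set

$$H_n=1+(1+\gamma)Eh_\nu(g+\xi_n/k).$$

For $0\le i\le k$, conditioning on $\xi_n$ and using (P1) gives

$$H_{n+i}-H_n\le(1+\gamma)\lambda'E\max(1,\|g+\xi_n/k\|^2)\le(1+\gamma)\lambda'H_n .$$

Hence $H_n\le H_0\exp[(1+\gamma)\lambda'(1+n/k)]$.

Let $N(z)$ denote an independent Poisson variable of mean $z$, so that $E\exp(uN(z))=\exp[z(\exp u-1)]$. Since $m/k\le t$ and $t\lambda'\le1$, we get $\Gamma_\nu(g,\xi_N/k)\le Ct\lambda'$ both for $N=m$ and for $N=N(3m)$. As $t/m\le2/k$, homogeneity and Jensen's inequality now give (4). They also give (4) with $\xi_{N(3m)}$ in place of $\xi_m$.

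Write $U\preceq U'$ if $E\varphi(U)\le E\varphi(U')$ for every continuous convex $\varphi$. To obtain (5), it is enough to show that

$$\xi_{t^2m}\preceq2\xi_{N(t^2m)}\preceq2\xi_{N(3t^2m)}\preceq24t\,\xi_{N(3m)} .$$

For the first relation, let $n=t^2m$ and $N'=\min(N(n),n)$. Then $\xi_{N'}\preceq\xi_{N(n)}$. Moreover, $\xi_{N'}$ has the law of the sum of $N'$ randomly chosen terms of $\xi_n$. The conditional mean of that sum is $(EN'/n)\xi_n$, and $EN'\ge n-\sqrt n/2\ge n/2$. The first relation follows by Jensen's inequality, as does the second.

For the third, note that $\xi_{N(3zm)}$ has the law of $\sum_j\eta_j(z)x_j$. Here the $\eta_j(z)$ are independent copies of a sum $\eta(z)$ of $N(z)$ fair signs. Replacing one coefficient at a time, we need only prove that $W:=\eta(t^2)/t\preceq12\eta(1)$. By symmetry, this amounts to

$$E(|W|-z)_+\le E(12|\eta(1)|-z)_+\qquad(z\ge0).$$

Let $12(j-1)\le z<12j$ with $j$ an integer. The right hand side is at least

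$$12\Pr\{|\eta(1)|\ge j+1\}\ge4\cdot2^{-j}/(j+1)!\ge4(4j)^{-j}.$$

For $j=1$ this suffices, since $EW^2=1$. For $j\ge2$ we have $z\ge6j$. Apply the bound $E\exp(\pm uW)\le\exp(\cosh u-1)$ with $u=\log2j$. It shows that the left hand side is at most $2(2j)^{-6j}\exp(j)\le2(4j)^{-j}$. ■

*The sample error as a derivative:* Let $(e,e^*)$ be a dual pair of unit vectors, and let $0<R\le1/(1+3\gamma)$. Take $x_1,\dots,x_m\in a\mathcal X$ with $e(x_j)=0$, and a probe $x_0\in\mathcal X$ with $e(x_0)=1/2$. For $|\sigma|\le1/2$, define

$$\rho_\sigma=\tfrac13\delta_{(e^*,(1+3\gamma)R)}+\tfrac13\delta_{(x_0,R/2+\sigma)}+\frac1{6m}\sum_{j=1}^m\big(\delta_{(x_j,1)}+\delta_{(x_j,-1)}\big).\tag{6}$$

Put $\nu=\frac23\delta_0+\frac1{3m}\sum_{j=1}^m\delta_{x_j}$ and $\mu=\nu+\frac13(\delta_{e^*}-\delta_0)$. Let $\Psi$ be attached to $\mu$ and the pair $(w,w^*)=(Re,Re^*)$. Note that $\Psi$ does not depend on the probe. Expanding squares shows that, under $\rho_\sigma$,

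$$\phi_\gamma(w+v)=\text{const}+\Psi(v)+\tfrac13(v(x_0)-\sigma)^2 .\tag{7}$$

*Lemma 3. The function $G(\sigma)=G(\rho_\sigma)$ is differentiable, and under $\rho_\sigma$,*

$$\Big|Es-\frac{3\gamma R}{2(1+3\gamma)}G'(\sigma)\Big|\le C\big(\Lambda_a(m)+1/m+\sigma^2\big).$$

*Proof.* Write $\approx$ for equality up to an error of the stated size. Lemma 1 gives $E\|\hat v\|_\rho^2\approx0$. Comparison with $v=0$ in (7) gives $\|f_\gamma-w\|_\rho\le C|\sigma|$. We have

$$s=\|\hat v\|_\rho^2+2\langle f_\gamma,\hat v\rangle_\rho-2\hat v(g_\rho),\qquad g_\rho=(\tfrac13+\gamma)Re^*+\tfrac13(R/2+\sigma)x_0 ,$$

and $\langle w,\hat v\rangle_\rho=\frac R3\hat v(e^*)+\frac R6\hat v(x_0)$. Therefore

$$Es\approx-2\gamma R\,E\hat v(e^*).\tag{8}$$

Optimality among scalar multiples shows that $\min\phi_\gamma=EY^2-f_\gamma(g_\rho)$, and similarly for the empirical problem. Hence $G(\sigma)=E\hat v(g_{\mathbf Z})$. By lemma 1, this implies $E\hat v(g_\rho)\approx0$, that is,

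$$(\tfrac13+\gamma)R\,E\hat v(e^*)\approx-\tfrac R6\,E\hat v(x_0).\tag{9}$$

Now vary $\sigma$ while keeping the rest of the sample fixed, and let $\hat p$ be the empirical frequency of the probe. The function $\sigma\mapsto\min\phi_{\gamma,\mathbf Z}$ is convex. At each point it is touched from above by the quadratic obtained by freezing the minimizer. It is therefore differentiable, with derivative $2\hat p\,(R/2+\sigma-f_{\gamma,\mathbf Z}(x_0))$. The same reasoning applies to $\min\phi_\gamma$. Since $E\hat p=1/3$ and $\operatorname{Var}\hat p\le1/m$,

$$G'(\sigma)=2E[\hat p\,\hat v(x_0)]\approx\tfrac23E\hat v(x_0).$$

Combining this with (8) and (9) proves the lemma. ■

*Choosing the probe:* We can now prove the main inequality.

*Lemma 4. For all positive integers $m$ and $t$, all $0<a\le1$, and either sign,*

$$\Lambda_a(m)\le C\Big[\frac{\Lambda_a(\lceil m/t\rceil)}t+t^4(S_m^\pm)^2+t^8\Lambda_a(m)^2+\frac1m\Big].\tag{10}$$

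*Proof.* Put $\lambda=\Lambda_a(m)$ and $\lambda'=\Lambda_a(\lceil m/t\rceil)$. Let $c_0\le1$ be a small constant, chosen after all the others. We may assume that

$$\lambda'\le c_0t\lambda,\qquad t^8\lambda\le c_0,\qquad 1/m\le c_0\lambda,$$

since otherwise (10) is immediate. These conditions imply $t\le m$ and $t\lambda'\le1$, so lemma 2 is available. We must show that $S_m^\pm\ge c\sqrt\lambda/t^2$.

*Step 1: the noisy inputs.* Choose $\nu_0$ on $a\mathcal X$ and $\|g_0\|\le1$ such that $\Gamma_{\nu_0}(g_0,\bar\xi)\ge\lambda/2$, where $\bar\xi=\xi_m/m$. Denote the associated objects by $w_0,w_0^*,\beta_0,\Psi_0$. If $\|g_0\|\le1/t$, then (4) would give

$$\lambda/2\le t^{-2}\Gamma_{\nu_0}(tg_0,t\bar\xi)\le C\lambda'/t\le Cc_0\lambda ,$$

which is false for small $c_0$. So $\|w_0\|\ge c/t$. Let $(e,e^*)=(w_0,w_0^*)/\|w_0\|$. The inequality $\|w_0+v\|\ge|(w_0+v)(e^*)|$ shows that $\beta_0(v)\ge v(e^*)^2$.

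Choose a random $V$ with $\|V\|\le3/\gamma$ and

$$2V(\bar\xi)-\Psi_0(V)\ge\tfrac12\Psi_0^*(\bar\xi).$$

The choice can be made measurably from a countable dense subset of that ball containing $0$. Then $EV(\bar\xi)\ge\lambda/8$. Also $\Psi_0(V)\le4V(\bar\xi)-\Psi_0(V)\le\Psi_0^*(2\bar\xi)$, so $E\Psi_0(V)\le4\lambda$. Applying (3) with $\psi(x,y,u)=-u^2$, and then (P1), gives $E\,m^{-1}\sum V(X_j)^2\le C\lambda$.

Let $x_j=(X_j-e(X_j)e^*)/2$, so that $x_j\in a\mathcal X$ and $e(x_j)=0$. Put

$$A=\frac1m\sum_{j=1}^m\epsilon_jV(x_j),\qquad B=\frac1m\sum_{j=1}^mV(x_j)^2+\beta_0(V).$$

Then $EB\le C_1\lambda$, and the Cauchy–Schwarz inequality gives $EA\ge\lambda/16-C\sqrt{\lambda/m}\ge\lambda/20$. Thus $E[A-B/(40C_1)]\ge\lambda/40$. We may therefore fix the $X_j$ so that the averages $\bar A,\bar B$ over the signs satisfy

$$\bar A\ge\lambda/40,\qquad\bar B\le40C_1\bar A .$$

From now on $V$ is a function of $\epsilon=(\epsilon_1,\dots,\epsilon_m)$ alone. We use the family (6) with $R=\kappa\|w_0\|$. The constant $\kappa>0$ is chosen so that $\kappa/\gamma\le1/(1+3\gamma)$ and $160(1+\gamma)C_1\kappa\le1$. Note that $R\ge c/t$.

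*Step 2: the optimism at $\sigma=0$ is large.* Suppose that the probe satisfies

$$E_\epsilon V(x_0)^2\le\bar B.\tag{11}$$

Generate the sample by first drawing the indices of its input points in (6), and then the outputs. Let $\epsilon_j$ be the output of the first observation with index $j$, or a fresh sign if there is none. Then $\epsilon$ is uniform and independent of the indices.

Given $\epsilon$, the sum of the outputs with index $j$ has mean $\pi\epsilon_j$, where $\pi=1-(1-1/(3m))^m>1/4$. The function $\beta$ of the pair $(w,w^*)=\kappa(w_0,w_0^*)$ satisfies $\beta(\kappa V)=\kappa^2\beta_0(V)$. By (7), $w$ minimizes $\phi_\gamma$ under $\rho_0$. Using $w+\kappa V$ as a competitor in the empirical problem, we get

$$\begin{aligned}G(0)&\ge E_\epsilon\big[2\pi\kappa A-\Psi(\kappa V)-\tfrac13\kappa^2V(x_0)^2\big]\\&\ge\tfrac12\kappa\bar A-(1+\gamma)\kappa^2\bar B\ge c_1\lambda .\end{aligned}\tag{12}$$

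*Step 3: the probe.* Let $\tau=\mp C_2t\sqrt\lambda$, with $C_2$ to be fixed shortly. By taking $c_0$ small we may assume that $13|\tau|\le1/2$. Form $\xi_n$ from the distribution $\nu$ defined after (6), and consider the random walk $\zeta_l=b_0\xi_{lm}/m$. For a fixed vector $\zeta$, put

$$U(\zeta)=E\Psi^*(\tau e^*+\zeta+b_0\xi_m/m)-\Psi^*(\tau e^*+\zeta)\ge0 .$$

Telescoping, and then using (1), (P3) and (5), gives

$$\sum_{l=0}^{t^2-1}EU(\zeta_l)=E\Psi^*(\tau e^*+\zeta_{t^2})-\Psi^*(\tau e^*)\le Ct\lambda' .$$

So some $l<t^2$ has $EU(\zeta_l)\le Cc_0\lambda$. Since $\zeta_l\preceq\zeta_{t^2}$, (P3) and (5) also give

$$E\|\zeta_l\|^2\le(1+\gamma)\Gamma_\nu(0,\zeta_l)\le Ct^2\lambda,\qquad E\Psi^*(4\zeta_l)\le Ct^2\lambda .$$

With $\epsilon$ independent of the walk, a direct computation gives $EV(\zeta_l)^2\le b_0^2t^2\bar B/m\le Ct^2\lambda\bar B$. None of these constants depends on $C_2$. If $C_2$ is large enough, four applications of Markov's inequality provide a value $\zeta$ of $\zeta_l$ with

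$$U(\zeta)\le Cc_0\lambda,\quad\|\zeta\|\le|\tau|,\quad\Psi^*(4\zeta)\le\tau^2,\quad E_\epsilon V(\zeta)^2\le\tau^2\bar B .$$

Put $F=\tau e^*+\zeta$ and $x_0=F/(2\tau)$. Then $x_0\in\mathcal X$, $e(x_0)=1/2$, and (11) holds.

*Step 4: the optimism at a nearby $\sigma$ is small.* Let $v_1$ maximize $2v(F)-\Psi(v)$, and set $\sigma_1=v_1(x_0)+6\tau$. We have $\Psi(v_1)\le2v_1(F)$, and $\Psi(v)\ge v(e^*)^2/3$ for all $v$. Hence

$$0\le2v_1(F)\le\Psi^*(2F)\le\tfrac12\Psi^*(4\tau e^*)+\tfrac12\Psi^*(4\zeta)\le25\tau^2 ,$$

and so $6\le\sigma_1/\tau\le13$. At $\sigma=\sigma_1$, equation (7) reads

$$\phi_\gamma(w+v)=\text{const}+\Psi(v)-2v(F)+\tfrac13\big(v(x_0)-v_1(x_0)\big)^2 .$$

Thus we may take $f_\gamma=w+v_1$. Dropping the last square gives

$$\Theta^*(\xi)\le\Psi^*(F+\xi)-\Psi^*(F)-2v_1(\xi).$$

By lemma 1,

$$G(\sigma_1)\le U(\zeta)+C/m\le Cc_0\lambda\le c_1\lambda/2 .$$

Compare this with (12). By the mean value theorem, some $\sigma$ between $0$ and $\sigma_1$ has $\pm G'(\sigma)\ge c\sqrt\lambda/t$. For this $\rho_\sigma$, lemma 3 gives

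$$\pm Es\ge c\sqrt\lambda/t^2-Ct^2\lambda .$$

Since $t^4\sqrt\lambda\le\sqrt{c_0}$, the second term is at most half of the first when $c_0$ is small. ■

*Getting the converse:* Fix $0\le\theta<1$, and let $C$ be the constant in (10). Choose $t$ with $2Ct^{\theta-1}\le1/2$. Then use (P2) to choose $a$ with $Ct^8\Lambda_a(k)\le1/2$ for all $k$. If $T=\max_{k\le m}k^\theta\Lambda_a(k)$, applying (10) at each $k\le m$ gives

$$T\le\tfrac12T+2Ct^4\max_{k\le m}k^\theta(S_k^\pm)^2+2C .$$

The numbers $t$ and $a$ depend only on $\gamma$ and $\theta$. Together with (P2), (2) and lemma 1, this proves the following.

**Theorem 1.** *Let $0\le\theta<1$. For every separable reflexive $\mathcal H$, every $m$ and either sign,*

$$1+\max_{k\le m}k^\theta(S_k^\pm)^2\ \asymp\ 1+\max_{k\le m}k^\theta D_k\ \asymp\ 1+\max_{k\le m}k^\theta\Lambda_k^\circ ,$$

*with constants depending only on $\gamma$ and $\theta$. The same holds with $S_k$ in place of $S_k^\pm$. In particular, $S_m=O(m^{-\theta/2})$ if and only if $D_m=O(m^{-\theta})$.*

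There is also a lower bound at an individual sample size. Let $Q_k$ stand for either $D_k$ or $\Lambda_k^\circ$, and suppose that

$$Q_k\le M(m/k)^\theta Q_m\qquad(1\le k\le m).\tag{13}$$

A single unit input with fair outputs $\pm1$ shows that $D_1\ge1/(1+\gamma)$, so $Q_1\ge c$. Theorem 1 then gives $\Lambda_k^\circ\le C(m/k)^\theta Q_m$ for $k\le m$, where $C$ now depends also on $\theta$ and $M$. Hence $\Lambda_m^\circ\asymp Q_m$ and $\Lambda^\circ_{\lceil m/t\rceil}\le Ct^\theta\Lambda_m^\circ$. In (10), take $a=1$ and let $t$ be a large constant. The first term on the right is absorbed, and we obtain the next theorem.

**Theorem 2.** *If (13) holds with $0\le\theta<1$, then for either sign*

$$c\sqrt{Q_m}-C(Q_m+m^{-1/2})\le S_m^\pm\le S_m\le C\sqrt{Q_m},$$

*with constants depending only on $\gamma$, $\theta$ and $M$. In particular, if $D_m\asymp m^{-\theta}$ or $\Lambda_m^\circ\asymp m^{-\theta}$, where $0<\theta<1$, then for all large $m$*

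$$S_m^+\asymp S_m^-\asymp S_m\asymp\sqrt{D_m}\asymp m^{-\theta/2}.$$

These lower bounds also limit statements made with high confidence. If $\pm Es\ge c\sqrt{D_m}$, then (2) and the Cauchy–Schwarz inequality show that $\pm s\ge\frac c2\sqrt{D_m}$ with probability bounded away from zero.

### 3.1 *Sequence spaces*

To apply theorem 2 we estimate $\Lambda_m^\circ$. Write $\bar\xi=\xi_m/m$, and let $e_0,e_1,\dots$ be the coordinate vectors. By (P1), any $\nu$ and any dual pair of unit vectors give $\Lambda_m^\circ\ge cE\Psi^*(\bar\xi)$.

Consider first $\ell_q$ with $2<q<\infty$, and let $p=q/(q-1)$. In $\ell_p$, Clarkson's inequality states that

$$\tfrac12(\|g+x\|^p+\|g-x\|^p)\le\|g\|^p+\|x\|^p .$$

It gives $E\|g+\bar\xi\|^p\le\|g\|^p+m^{1-p}$. As $\|\bar\xi\|\le1$, it also gives $E\|\bar\xi\|^2\le m^{1-p}$. For $y,z\ge0$, convexity of $y^p$ implies

$$y^2-z^2\le\tfrac2pz^{2-p}(y^p-z^p)+(y-z)^2 .$$

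Thus $E\|g+\bar\xi\|^2-\|g\|^2\le Cm^{1-p}$ for $\|g\|\le C$. Comparing with $\delta_0$ in (P3), we get $\Lambda_m^\circ\le Cm^{-1/(q-1)}$.

For the reverse inequality, take $w=w^*=e_0$, and let $\nu$ be uniform on $e_1,\dots,e_m$. Each of these points is drawn exactly once with probability at least $1/3$. The vector $v=u\sum_{j=1}^m\operatorname{sign}(\bar\xi_j)e_j$ has $\beta(v)\le mu^q$, so

$$E\Psi^*(\bar\xi)\ge\tfrac23u-u^2-\gamma mu^q .$$

Taking $u$ to be a small multiple of $m^{-1/(q-1)}$ shows that $\Lambda_m^\circ\asymp m^{-1/(q-1)}$.

Next, give $\ell_2$ the norm

$$\|f\|=\max\{(1+\alpha)|f_0|,\ \|f\|_2\},\qquad\alpha>0.\tag{14}$$

By (P2), $\Lambda_m^\circ\le C(1+\alpha)m^{-1/2}$. Take $w=e_0/(1+\alpha)$ and $w^*=(1+\alpha)e_0$, with $\nu$ and $v$ as before. Now $\beta(v)=0$ whenever $mu^2\le1-(1+\alpha)^{-2}$. Hence $\Lambda_m^\circ\asymp m^{-1/2}$.

Finally, consider $\ell_1^n$, which corresponds to the lasso with a squared penalty. Let $m$ be large and $m\le n\le2^m$. By (P2) and Hoeffding's inequality, $\Lambda_k^\circ\le C\sqrt{\log n/k}$ for every $k$.

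For the lower bound, take $w=e_0$ and $w^*=(1,\dots,1)$. Let the input have zeroth coordinate $0$ and independent fair signs elsewhere. Among the other coordinates, form $J=\lceil\sqrt m\rceil$ disjoint groups of size $N=\lfloor(n-1)/J\rfloor$. In each group select a coordinate at which $\bar\xi$ is largest, and let $w+v$ be the average of the selected coordinate vectors. Then $\beta(v)=0$ and $\|v\|_\nu^2=1/J$.

It is standard that the maximum of $N$ independent sums of $m$ fair signs has mean at least $c\sqrt{m\log N}$, for $2\le N\le2^m$. Since $\log N\ge c\log n$, we get $\Lambda_m^\circ\ge c\sqrt{\log n/m}$. So (13) holds with $\theta=1/2$, and with $M$ independent of $n$ and $m$. Theorem 2 now gives the following rates.

**Theorem 3.** *Fix $\gamma$. For all sufficiently large $m$, each of $S_m^+$, $S_m^-$ and $S_m$ has the order*

1. *$m^{-1/(2q-2)}$ in $\ell_q$, for fixed $2<q<\infty$;*
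2. *$m^{-1/4}$ for the norm (14), for fixed $\alpha>0$;*
3. *$(\log n/m)^{1/4}$ in $\ell_1^n$, uniformly for $m\le n\le\exp(cm)$.*

In the last two cases, (3) bounds the expected uniform deviation of $\mathcal E_{\mathbf Z}$ from $\mathcal E$ on a fixed ball by a multiple of the *square* of the stated rate. So both steps of §1.1 are sharp in order. The sample error of empirical error minimization over that ball is at most twice the deviation. Thus penalizing the norm and constraining it have sample errors of different orders.

### 3.2 *Learning a single system*

The distributions above depend on $m$. We now give one that does not. Let $\mathcal H=\mathbb R\oplus\ell_2$, with norm $\|(f_0,u)\|=\max\{|f_0|,\|u\|_2\}$. Label an orthonormal basis of $\ell_2$ as $e_k$ and $e_{k,j}$, where $k\ge1$ and $1\le j\le8^k$. Put

$$R=\frac1{1+3\gamma},\qquad p_k=\frac1{k(k+1)},\qquad r_k=\frac R{4k}.$$

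The distribution $\rho$ is as follows.

| Input | Probability | Output |
|---|---|---|
| $(1,0)$ | $1/3$ | $1$ |
| $\frac12(1,2^{-k}e_k)$ | $p_k/3$ | $\frac12(R-2^{-k}r_k)$ |
| $(0,e_{k,j}/k)$ | $8^{-k}p_k/3$ | a fair sign |

The inputs have compact closure, so the balls of $\mathcal H$ are compact in the supremum norm, as covering number arguments require.

For every $f$ we have $\phi_\gamma(f)\ge\frac13(1-f_0)^2+\gamma f_0^2+\frac13$, and the right hand side is least at $f_0=R$. Since $(\sum r_k^2)^{1/2}\le R/3$, equality holds at $f_\gamma=(R,-\sum r_ke_k)$.

Write $f_{\gamma,\mathbf Z}=(R-\Delta,u)$. By lemma 1 and (P2), $\Delta^2\le3d=O_P(m^{-1/2})$. The optimality condition for a maximum of two quadratics provides $\chi\in[0,\gamma]$ such that $f_{\gamma,\mathbf Z}$ minimizes

$$\mathcal E_{\mathbf Z}(f_0,u)+(\gamma-\chi)f_0^2+\chi\|u\|_2^2 .\tag{15}$$

Moreover, $\|u\|_2\ge|R-\Delta|$ if $\chi>0$, and $\|u\|_2\le|R-\Delta|$ if $\chi<\gamma$. The assertions below hold with probability tending to one.

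First take $k=\lceil\log_2m\rceil$. At least $mp_k/4$ of the inputs $(0,e_{k,j}/k)$ are observed, and none of them twice, since $8^k\ge m^3$. For each one, (15) gives

$$|u_{k,j}|=\frac{(km)^{-1}}{\chi+(k^2m)^{-1}} .$$

As $\|u\|_2\le\gamma^{-1/2}$, it follows that

$$\chi\ge cm^{-1/2}(\log m)^{-2}.\tag{16}$$

Next, for any $k$, let $4q_k$ be the empirical frequency of $\frac12(1,2^{-k}e_k)$. The terms of (15) involving $u_k$ are $q_k(\Delta-2^{-k}(r_k+u_k))^2+\chi u_k^2$. Their minimizer satisfies $|u_k|\le r_k+|\Delta|\sqrt{q_k/\chi}$, and their minimum is

$$\omega_k(\Delta-2^{-k}r_k)^2,\qquad\omega_k=\frac{q_k\chi}{\chi+q_k4^{-k}} .$$

The vector $(u_{k,j})$ has norm at most $\chi^{-1}\|m^{-1}\sum Y_iX_i\|$, the sum being over observations of the third kind. Therefore

$$R-|\Delta|\le\|u\|_2\le R/3+|\Delta|/\sqrt\chi+O_P(m^{-1/2})/\chi .$$

This forces $\chi=O_P(m^{-1/2})$. In particular $\chi<\gamma$, and $\|f_{\gamma,\mathbf Z}\|=R-\Delta$.

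Finally, let $\hat p$ be the empirical frequency of $(1,0)$. Minimizing (15) over $\Delta$ gives

$$\Big(\hat p+\gamma-\chi+\sum_k\omega_k\Big)\Delta=\sum_k\omega_k2^{-k}r_k+\gamma R(1-3\hat p)-\chi R .$$

The coefficient on the left is positive and at most $1+\gamma$. The last two terms on the right are $O_P(m^{-1/2})$, and every term of the sum is non-negative.

For $k=\lceil\frac14\log_2m\rceil$ we have $q_k\asymp(\log m)^{-2}$, and (16) gives $\omega_k\ge c(\log m)^{-2}$. Keeping this one term yields $\Delta\ge cm^{-1/4}(\log m)^{-3}$. Since

$$s=d+\gamma\big(R^2-(R-\Delta)^2\big)\ge\gamma R\Delta ,$$

we obtain the first assertion below. The second follows from (3).

**Theorem 4.** *For each $\gamma>0$, the space and distribution above satisfy*

$$\Pr\{\mathcal E(f_{\gamma,\mathbf Z})-\mathcal E(f_\gamma)\ge cm^{-1/4}(\log m)^{-3}\}\to1\qquad(m\to\infty),$$

*although $E\sup_{\|f\|\le\gamma^{-1/2}}|\mathcal E_{\mathbf Z}(f)-\mathcal E(f)|\le Cm^{-1/2}$.*

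The mechanism is visible in (15). Fitting the noise uses up the available norm, which acts as a small ridge penalty $\chi$ on the remaining coordinates. This biases the predictions by roughly $\sqrt\chi$, and the coordinate $f_0$ passes the bias on to the error.

## 4. Conclusions and future directions

We have shown that, for fixed $\gamma$ and in the worst case over distributions, the square root in Jalnapurkar's bound is exact whenever $D_m\asymp m^{-\theta}$ with $0<\theta<1$. Finding the order of the sample error then reduces to estimating $\Lambda_m^\circ$. Several questions remain.

*The endpoint:* Our constants deteriorate as $\theta\to1$. We do not know whether $S_m=O(m^{-1/2})$ implies $D_m=O(1/m)$.

*Varying the regularization parameter:* We have not tracked the dependence on $\gamma$. Our lower bounds concern the distance of the error from $\mathcal E(f_\gamma)$, and do not determine the best total error when $\gamma$ decreases with $m$.

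*Prescribed features:* The probe in lemma 4 is a linear combination of other inputs. In a given space of functions on a given domain, it need not be a point evaluation. It would be useful to know for which such spaces the converse still holds.
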